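# Confidence Intervals for a Censored Conditional Quantile at a New Covariate: Optimal Length under Independent and Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a predictor of the conditional quantile of a right censored lifetime, we use $n$ observations to build a confidence interval for the true quantile at a new covariate. We determine how short a uniformly valid interval of level at least 90% can be when the predictor is accurate. We assume known bounds on the hazard, on the probability of complete follow-up and on the design density.

Let the covariate take $M$ values. If censoring is independent of the lifetime and the covariate, the length can tend to zero exactly when $M=o(n^2)$. Under conditional independence alone, the condition becomes $M=o(n^{1+1/(2J+1)})$ if early censoring occurs at $J$ known dates before the quantile, and $M\le n^{1+o(1)}$ if it occurs in continuous time. We find the optimal length up to constant factors in the first two cases, and up to constants in an exponent in the third.

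For a covariate in $[0,1]^d$, let the lifetime distribution function be $\beta$-Hölder in the covariate, $\beta\le1$, with no smoothness imposed on the censoring law. When $d>4\beta$, the three optimal exponents are $2\beta/(4\beta+d)$, $(2J+2)\beta/(4\beta+(2J+1)d)$ and $\beta/d$. In both settings, one interval is valid under conditional independence and attains the fastest rate whenever complete independence holds.

*2020 Mathematics Subject Classification:* 62G15, 62N02, 62C20.

*Keywords and phrases:* censored data, conditional quantile, honest confidence interval, minimax rate, moment matching.

## 1. Introduction

A predicted median lifetime calls for a statement of its accuracy for the new subject. One would like this statement to be valid whether or not the predictor is good, and sharp when it is good.

For complete data, Low [13] showed that these aims conflict at a fixed point. More is possible when coverage is averaged over the covariate (Cai et al. [5]), because the integrated error of a predictor can be estimated (Robins and van der Vaart [17]). Without smoothness, and for a nonatomic covariate, intervals for the conditional mean or median cannot shrink to a point (Barber [2], Medarametla and Candès [14]). Lee and Barber [11] found an intermediate regime for the conditional mean. With $M$ covariate values of comparable probability and an accurate predictor, the optimal distribution-free length is $M^{1/4}n^{-1/2}$, which vanishes as long as $M=o(n^2)$.

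For censored data, the usual assumption is that the lifetime $T$ and the censoring time $C$ are independent given the covariate $X$ (Beran [3], Dabrowska [9]). Ould-Saïd and Sadki [15] assume instead that $C$ is independent of $(T,X)$, which they regard as a slight strengthening. They propose a kernel estimator of the conditional median and a normal approximation for its error at a new covariate $X_{n+1}$. Their paper prompts two questions. How short can a confidence interval at $X_{n+1}$ be? How much does the answer depend on the censoring assumption?

Related difficulties are known for other targets. Candès et al. [6] prove that, under conditional independence alone and with a continuous covariate, a distribution-free lower prediction bound for $T$ is also one for $T\wedge C$. Robins and Ritov [16] and Zeng et al. [19] study population averages under an unknown selection mechanism. These results do not give the length of an interval for a censored conditional quantile.

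We answer both questions under the assumptions of Section 3. The table summarizes the results for an exact predictor.

| Censoring | $M$ covariate values: the length can vanish if and only if | Hölder model, $\beta\le1$, $d>4\beta$: optimal length |
|---|---|---|
| independent of $(T,X)$ | $M=o(n^2)$ | $n^{-2\beta/(4\beta+d)}$ |
| conditionally independent, $J$ dates | $M=o(n^{1+1/(2J+1)})$ | $n^{-(2J+2)\beta/(4\beta+(2J+1)d)}$ |
| conditionally independent, any time | $M\le n^{1+o(1)}$ | $n^{-\beta/d+o(1)}$ |

The first row is what the theory for complete data suggests. To our knowledge, the other two are new.

Their cause is geometric. Consider the observed laws whose quantile has a given value. Without censoring they lie on a hyperplane. With $J$ censoring dates they lie on an algebraic hypersurface of degree $J+1$, and checking its equation needs groups of $2J+2$ subjects with a common covariate. In continuous time, we construct segments of observed laws that cross this set any prescribed number of times, so no fixed group size suffices.

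Several tools are borrowed. Estimating the error of a predictor follows [11, 17]. Sums of within-cell estimates of a squared polynomial were used by Canonne et al. [7]. The link between the degree of a level set and a number of observations appears in Casalaina-Martin et al. [8]. We also use the extrapolation of Good and Toulmin [10], and moment matching as in Lepski et al. [12] and Wu and Yang [18].

Section 2 defines the intervals. Section 3 gives the assumptions and the main results, Section 4 two applications, and Section 5 the proofs.

## 2. Definition of the Intervals

Let $(X_i,T_i,C_i)$ be iid copies of $(X,T,C)$, with $T$ and $C$ nonnegative. The study ends at time 1, so $C\le1$. For $i\le n$ we observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb I\{T_i\le C_i\}$. We always assume that

$$T\text{ and }C\text{ are independent given }X, \tag{1}$$

and sometimes that

$$C\text{ is independent of }(T,X). \tag{2}$$

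Write $F(t|x)$ and $G(t|x)$ for the conditional distribution functions of $T$ and $C$, and put $\bar F=1-F$, $\bar G=1-G$. Let $\lambda$ and $\Lambda$ be the conditional hazard and cumulative hazard of $T$. For fixed $p\in(0,1)$, let $\xi(x)=\inf\{t:F(t|x)\ge p\}$.

The covariate space $\mathcal X$ is $\{1,\dots,M\}$ or $[0,1]^d$. Let $\mu$ be its uniform law and $\|\cdot\|$ the norm of $L^2(\mu)$. A *predictor* is a fixed measurable function $m:\mathcal X\to[1/4,3/4]$. It may have been fitted on other data.

An interval $I_n(x)$, computed from the sample and possibly randomized, is *honest* on a set $\mathcal Q$ of laws if

$$P\{\xi(X_{n+1})\in I_n(X_{n+1})\}\ge1-\eta\qquad\text{for every }P\in\mathcal Q.$$

The optimal length for predictors of accuracy $\Delta$ is

$$\mathcal L(\mathcal Q,\Delta)=\sup_m\ \inf_{I_n\text{ honest on }\mathcal Q}\ \sup_{P\in\mathcal Q:\ \|\xi-m\|\le\Delta}\mathbb E|I_n(X_{n+1})|,$$

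with $\sup\emptyset=0$. Coverage is thus required also at laws for which $m$ is poor.

Divide $\mathcal X$ into cells $B_1,\dots,B_M$. In the finite case the cells are the points, and we put $\omega=0$. In the continuous case they are cubes of side $h$, so $M=h^{-d}$, and we put $\omega=h^\beta$ with $\beta$ as in A3 below. Let $m_j$ be the $\mu$-average of $m$ on $B_j$, and let $\tilde m=m_j$ on $B_j$.

Draw an independent Poisson variable $N$ of mean $n/2$. If $N>n$, report $[0,1]$. Otherwise let $N_j$ count those of the first $N$ observations that fall in $B_j$.

Fix a block size $r$. If $N_j\ge2r$, evaluate a Hilbert-valued statistic on the first $r$ observations of the cell and again on the next $r$, obtaining $V_j$ and $V_j'$. For a weight function $w$ vanishing below $2r$, set

$$Z=\frac1M\sum_{j=1}^M w(N_j)\langle V_j,V_j'\rangle,$$

$$I_n(x)=[\tilde m(x)-W,\ \tilde m(x)+W]\cap[0,1],\qquad W=K\big(\sqrt{Z_+}+\rho+b+\omega\big). \tag{3}$$

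The deterministic quantities $r,w,\rho,b,K$ are chosen in Section 5. We use three statistics.

**Statistic I (inverse weighting).** Let $\Gamma:[0,1)\to[1/L,1]$ be a guess for $\bar G$, with $L$ as in Section 3. Put

$$\psi_t=\frac{\delta\,\mathbb I\{Y\le t\}}{\Gamma(Y)}+\frac{\mathbb I\{Y>t\}}{\Gamma(t)}-1 .$$

Then $V_j$ is the block average of

$$\Big(\frac{\mathbb I\{Y>m_j\}}{\Gamma(m_j)}-(1-p),\ \psi_{m_j},\ (\psi_t)_{t<1}\Big)\in\mathbb R^2\times L^2[0,1].$$

The first coordinate checks the predictor, and the others check $\Gamma$.

**Statistic II (censoring dates $0<t_1<\dots<t_J<1/4$).** Put $t_0=0$ and $t_{J+1}=m_j$. Take $J+1$ disjoint groups of size $\lfloor r/(J+1)\rfloor$ from the block. In group $i$, let $\hat R_i$ and $\hat S_i$ be the frequencies of $\{Y>t_i\}$ and $\{Y\ge t_{i+1}\}$. Then

$$V_j=\prod_{i=0}^J\hat S_i-(1-p)\prod_{i=0}^J\hat R_i .$$

**Statistic III (arbitrary censoring times).** With $\hat\Lambda$ the Nelson-Aalen estimator of the block,

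$$V_j=\hat\Lambda(m_j)+\log(1-p).$$

## 3. Assumptions and Main Results

Let $L$ be a known constant.

**A1.** For every $x$:

(i) $\bar F(t|x)=\exp\{-\int_0^t\lambda(s|x)\,ds\}$ and $1/L\le\lambda(t|x)\le L$ for $t\le1$;

(ii) $P(Y=1\mid X=x)\ge1/L$;

(iii) $\xi(x)\le1$.

**A2.** $X$ has a density with respect to $\mu$ that lies between $1/L$ and $L$.

**A3** (only for $\mathcal X=[0,1]^d$). For a known $\beta\in(0,1]$ and all $t\le1$,
$$|F(t|x)-F(t|x')|\le L|x-x'|^\beta .$$

Let $\mathcal P$ be the set of laws satisfying (1) and these assumptions. Let $\mathcal P_{\rm ind}$ be the subset satisfying (2). For known dates $0<t_1<\dots<t_J<1/4$, let $\mathcal P_J\subset\mathcal P$ be the subset on which $C\in\{t_1,\dots,t_J,1\}$ almost surely. The model $\mathcal P_0$ has no censoring before time 1 and is contained in all the others.

**Comments on the assumptions.** Assumption A1 keeps the quantile identifiable and the density away from zero. Assumption A2 makes the cells of comparable probability. For $\beta=1$, A3 is the Lipschitz condition in the covariate used in [15]. In $\mathcal P$ and $\mathcal P_J$, no continuity of $G(\cdot|x)$ in $x$ is assumed. In the finite case nothing links the lifetime laws of different cells.

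Throughout, $0<\eta\le1/10$, $n\ge3$, and $L$ exceeds a constant depending on $p$ (and on $J$, for $\mathcal P_J$). The positive constants $c,K$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They depend only on $p,\eta,L,d,\beta$ and, for $\mathcal P_J$, on $J$ and the dates. Put

$$\rho_J=\frac{M^{1/4}}{n^{1/2}}\max\Big(1,\frac Mn\Big)^{J/2},\qquad
\kappa=\frac nM+\frac{\log n}{\log\big(e+(M\log n)/n\big)} .$$

**Theorem 1.** *Let $\mathcal X=\{1,\dots,M\}$, with the models defined by A1 and A2. For all $M\ge1$ and $0\le\Delta\le\min(1,\sqrt{M/n})$:*

(a) $\mathcal L(\mathcal P_{\rm ind},\Delta)\asymp\min\{1,\Delta+\rho_0\}$;

(b) $\mathcal L(\mathcal P_J,\Delta)\asymp\min\{1,\Delta+\rho_J\}$ *for each fixed* $J\ge0$;

(c) $\min\{1,\Delta+\rho_0+e^{-K\kappa}\}\lesssim\mathcal L(\mathcal P,\Delta)\lesssim\min\{1,\Delta+\rho_0+e^{-c\kappa}\}$.

**Theorem 2.** *Let $\mathcal X=[0,1]^d$, with the models defined by A1–A3. Put*
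$$s_J=\frac{(2J+2)\beta}{4\beta+(2J+1)d}.$$
*For $0\le\Delta\le n^{-\beta/(2\beta+d)}$:*

(a) $\mathcal L(\mathcal P_{\rm ind},\Delta)\asymp\Delta+n^{-s_0}$;

(b) $\mathcal L(\mathcal P_J,\Delta)\asymp\Delta+n^{-\min(s_0,s_J)}$ *for each fixed* $J\ge0$;

(c) *if $d>4\beta$, then*
$$\Delta+n^{-\beta/d}e^{-K\sqrt{\log n}}\lesssim\mathcal L(\mathcal P,\Delta)\lesssim\Delta+n^{-\beta/d}e^{-c\sqrt{\log n}} .$$
*If $d<4\beta$, then $\mathcal L(\mathcal P,\Delta)\asymp\Delta+n^{-s_0}$. If $d=4\beta$, then*
$$\Delta+n^{-1/4}\lesssim\mathcal L(\mathcal P,\Delta)\lesssim\Delta+(n^{-1}\log n)^{1/4}.$$

**Theorem 3.** *In either setting, the upper bounds are attained by intervals that do not depend on $\Delta$. Their expected lengths obey these bounds at every law of the model, with $\Delta$ replaced by $\|\xi-m\|$. Moreover, a single interval is honest on $\mathcal P$, obeys the upper bound (c) on $\mathcal P$, and obeys the upper bound (a) on $\mathcal P_{\rm ind}$.*

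**Remark 1.** Condition (2) can improve the optimal rate greatly. By Theorem 3, one gets this improvement when (2) is true without having to assume it.

**Remark 2.** The lower bounds apply also to intervals that are honest on larger classes, including distribution-free ones. Our intervals, unlike those of [11], use the known bound $L$. We do not match the constants $c$ and $K$ in the exponents, and a factor $(\log n)^{1/4}$ is left undetermined in Theorem 2(c) when $d=4\beta$.

## 4. Applications

### 4.1. The number of covariate values that a sample can support

We have $\rho_J\to0$ exactly when $M^{2J+1}=o(n^{2J+2})$, and $\kappa\to\infty$ exactly when $\limsup\log M/\log n\le1$. Theorem 1 therefore gives the following.

**Corollary 1.** *Let $\mathcal X=\{1,\dots,M_n\}$, under A1 and A2. Then $\mathcal L(\mathcal Q,0)\to0$ if and only if*

- $M_n=o(n^2)$, *for* $\mathcal Q=\mathcal P_{\rm ind}$;
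- $M_n=o(n^{1+1/(2J+1)})$, *for* $\mathcal Q=\mathcal P_J$;
- $\limsup\log M_n/\log n\le1$, *for* $\mathcal Q=\mathcal P$.

A single date of covariate-dependent censoring lowers the critical number from $n^2$ to $n^{4/3}$. For $M=n$, the optimal length has order $n^{-1/4}$ in $\mathcal P_{\rm ind}$ and in each $\mathcal P_J$. In $\mathcal P$ it is $\exp\{-\Theta(\log n/\log\log n)\}$, which decreases more slowly than every power of $n$.

### 4.2. Prediction

If $m(X_{n+1})$ is used as a lower prediction bound for $T_{n+1}$, its failure probability for the new subject is $F(m(X_{n+1})|X_{n+1})$.

**Corollary 2.** *For finite $\mathcal X$, under A1 and A2, Theorems 1 and 3 remain true when the interval must cover this probability in place of $\xi(X_{n+1})$.*

Indeed, $|F(m(x)|x)-p|\le L|m(x)-\xi(x)|$, so $[p-LW,p+LW]\cap[0,1]$ gives the upper bounds. In the lower bounds below, every separation of quantiles comes from a separation of the same order in $F(1/2|x)$.

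## 5. Auxiliary Results and Proofs

Write $\nu=n/M$. For a sequence $v=(v_j)_{j\le M}$, put $\|v\|^2=M^{-1}\sum_j|v_j|^2$. By A1, the conditional density of $T$ lies between $e^{-L}/L$ and $L$ on $[0,1]$. Hence

$$|F(t|x)-p|\asymp|t-\xi(x)|,\qquad 0\le t\le1. \tag{4}$$

### 5.1. Upper bounds

The first lemma describes the effect of pooling a cell.

**Lemma 1.** *Given $X\in B_j$, the law of $(Y,\delta)$ is that generated by an independent lifetime and censoring time, with distribution functions $F_j$ and $G_j$. The hazard $\lambda_j$ of $F_j$ lies in $[1/L,L]$ on $[0,1]$, and its integral $\Lambda_j$ satisfies*

$$\sup_{t\le1}|\Lambda_j(t)-\Lambda(t|x)|\lesssim\omega,\qquad x\in B_j. \tag{5}$$

*Under (2), $G_j=G$. In $\mathcal P_J$, $G_j$ is carried by $\{t_1,\dots,t_J,1\}$. With $D_j=F_j(m_j)-p$,*

$$\|\tilde m-\xi\|\lesssim\|D\|+\omega,\qquad\|D\|\lesssim\|m-\xi\|+\omega. \tag{6}$$

**Proof.** Let $\mathbb E_j$ denote expectation given $X\in B_j$. For $t<1$, put $R(t|x)=P(Y>t\mid X=x)$ and $R_j(t)=\mathbb E_jR(t|X)$. Define

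$$\lambda_j(t)=\frac{\mathbb E_j[R(t|X)\lambda(t|X)]}{R_j(t)},\qquad\bar F_j=e^{-\Lambda_j},\qquad\bar G_j=R_j/\bar F_j,$$

and $\bar G_j(1)=0$. The subdensity of deaths is $\lambda_jR_j$, and $\bar F_j\,dG_j$ is the subdistribution of censorings. This gives the representation and the assertions on $G_j$. Next,

$$\Lambda_j(t)-\Lambda(t|x)=\mathbb E_j\int_0^t\frac{R(s|X)}{R_j(s)}\,d\{\Lambda(s|X)-\Lambda(s|x)\}.$$

The ratio has bounded size and total variation, by monotonicity and A1(ii). The function in braces is $O(\omega)$ uniformly. Integration by parts gives (5).

By (4) and A3, $\xi$ varies by $O(\omega)$ in a cell. Since cell averaging is an $L^2(\mu)$ contraction, $\|\tilde m-\xi\|\lesssim\|m-\xi\|+\omega$. Now (4) and (5) give (6). ∎

**Lemma 2.** *Let $v_j=\mathbb EV_j$. Suppose that, uniformly in $j$ and in $P\in\mathcal Q\subset\mathcal P$,*

$$|v_j|\lesssim1,\qquad\mathbb E|V_j-v_j|^2\lesssim1/r,\qquad|D_j|\lesssim|v_j|+b, \tag{7}$$

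$$1\le\mathbb Ew(N_j)\lesssim1,\qquad\operatorname{Var}w(N_j)\lesssim A/r, \tag{8}$$

*where $1\le A\le M$. Put $\rho=(A/M)^{1/4}r^{-1/2}$. For $K$ large enough, (3) is honest on $\mathcal Q$, and*

$$\mathbb E|I_n(X_{n+1})|\lesssim\|v\|+\rho+b+\omega+1/n.$$

**Proof.** We may work with an infinite sample. Reporting $[0,1]$ when $N>n$ cannot reduce coverage, and it adds at most $e^{-cn}$ to the expected length.

The $N_j$ are then independent Poisson variables with means $\nu_j\in[\nu/(2L),L\nu/2]$. They are independent of the sequences of observations within the cells. Thus $\|v\|^2\le\mathbb EZ\lesssim\|v\|^2$. Also,

$$\operatorname{Var}\{w(N_j)\langle V_j,V_j'\rangle\}=\mathbb E[w(N_j)^2]\operatorname{Var}\langle V_j,V_j'\rangle+|v_j|^4\operatorname{Var}w(N_j)\lesssim A\Big(\frac{|v_j|^2}r+\frac1{r^2}\Big).$$

Since $A\le M$, we obtain $\operatorname{Var}Z\lesssim\rho^2\|v\|^2+\rho^4$.

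By Chebyshev's inequality, with probability at least $1-\eta/2$ we have $\|v\|^2\le Z+O(\rho\|v\|+\rho^2)$, and hence $\|v\|\lesssim\sqrt{Z_+}+\rho$. On this event, (6), (7) and A2 give

$$\int(\tilde m-\xi)^2\,dP_X\le\eta W^2/2$$

for $K$ large. Markov's inequality for the independent variable $X_{n+1}$ proves honesty. Finally,
$$\mathbb E\sqrt{Z_+}\le\big(\mathbb EZ+\sqrt{\operatorname{Var}Z}\big)^{1/2}\lesssim\|v\|+\rho.\qquad∎$$

**Lemma 3.** *Condition (7) holds in each of the following cases.*

(i) *Statistic I on $\mathcal P$, with $b=0$. Here $|v_j|\lesssim|D_j|+\sup_{t<1}|\bar G_j(t)-\Gamma(t)|$.*

(ii) *Statistic II on $\mathcal P_J$, with $r\ge J+1$ and $b=0$. Here $|v_j|\le|D_j|$.*

(iii) *Statistic III on $\mathcal P$, with $b=e^{-r/L}$. Here $|v_j|\lesssim|D_j|+b$.*

**Proof.** (i) The statistic is an average of bounded iid vectors. Put $z=\bar F_j(\bar G_j/\Gamma-1)$. The first coordinate of $v_j$ is $z(m_j)-D_j$, and

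$$\mathbb E\psi_t=z(t)+\int_0^t\lambda_j(s)z(s)\,ds.$$

This gives the upper bound on $|v_j|$. Gronwall's inequality gives

$$|z(m_j)|\le|\mathbb E\psi_{m_j}|+Le^L\int_0^1|\mathbb E\psi_t|\,dt,$$

so $|D_j|\lesssim|v_j|$.

(ii) There is no censoring in $(t_i,t_{i+1})$, so $\mathbb E\hat S_i/\mathbb E\hat R_i=\bar F_j(t_{i+1})/\bar F_j(t_i)$. The groups are independent, which yields $v_j=-D_j\prod_i\mathbb E\hat R_i$. Each factor lies in $[1/L,1]$. The variance bound holds because $V_j$ is a Lipschitz function of $2J+2$ frequencies.

(iii) Let $Y^*$ be the largest observation of the block and $n(t)$ its number at risk. The process $\hat\Lambda(t)-\Lambda_j(t\wedge Y^*)$ is a centered martingale [1, Section IV.1]. Its variance is

$$\int_0^t\mathbb E\Big[\frac{\mathbb I\{n(s)>0\}}{n(s)}\Big]\lambda_j(s)\,ds\le\frac{2L^2}r,$$

since $n(s)$ is binomial with success probability at least $1/L$. The difference $\Lambda_j(m_j)-\Lambda_j(m_j\wedge Y^*)$ is at most $L$, and it vanishes outside an event of probability at most $e^{-r/L}$. It remains to note that $|\Lambda_j(m_j)+\log(1-p)|\asymp|D_j|$. ∎

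The next lemma supplies the weights. Its second part allows blocks much larger than a typical cell.

**Lemma 4.** (i) *Fix $J\ge0$ and suppose $\rho_J\le1$. There are $r\ge J+1$, with $r\asymp\max(1,\nu)$, and weights satisfying (8), with $1\le A\le M$ and $\rho\asymp\rho_J$.*

(ii) *For every integer $r>\nu$, there are weights satisfying (8) with $0\le\log A\lesssim r\log(e+r/\nu)$.*

**Proof.** (i) Take $r=\max\{J+1,\lfloor\nu/(8L)\rfloor\}$ and $w(i)=\mathbb I\{i\ge2r\}/q$, where
$$q=P\{\mathrm{Poisson}(\nu/(2L))\ge2r\}.$$

If $\nu\ge1$, then $q\gtrsim1$, and $1-q\lesssim1/r$ by Chebyshev's inequality. So (8) holds with $A=1$.

If $\nu<1$, then $r=J+1$ and $P(N_j\ge2r)\asymp q\asymp\nu^{2J+2}$. So (8) holds with $A=\nu^{-2J-2}=M\rho_J^4\le M$.

In both cases $\rho\asymp\rho_J$.

(ii) Put $\tau=16Lr/\nu>1$, so that $8r\le\tau\nu_j\le8L^2r$. Define the Good-Toulmin weights

$$w_0(i)=\sum_{l=2r}^i\binom il\tau^l(1-\tau)^{i-l}.$$

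Summing the Poisson series and then using Chebyshev's inequality gives
$$\mathbb Ew_0(N_j)=P\{\mathrm{Poisson}(\tau\nu_j)\ge2r\}\in[7/9,1].$$
We also have $|w_0(i)|\le(2\tau)^i$. With $i_0=\lceil32eL^2\rceil r$, it follows that

$$\mathbb E\big[|w_0(N_j)|\,\mathbb I\{N_j>i_0\}\big]\le\sum_{i>i_0}\frac{(16L^2r)^i}{i!}\le\sum_{i>i_0}2^{-i}\le\frac14 .$$

Hence $w(i)=2w_0(i)\mathbb I\{i\le i_0\}$ satisfies (8) with $A=4r(2\tau)^{2i_0}$. ∎

**Proof of the upper bounds in Theorems 1 and 2, and of Theorem 3.** Whenever a claimed rate is bounded below by a constant, we report $[0,1]$. In particular, we may take $n$ large.

*Parts (b).* Lemmas 2, 3(ii) and 4(i), together with (6), give expected length
$$O(\|m-\xi\|+\rho_J+\omega).$$
This proves the bound in Theorem 1. For Theorem 2, choose $h\asymp n^{-\min(s_0,s_J)/\beta}$. Then $M\lesssim n$ if $d\le4\beta$, and $M\gtrsim n$ otherwise. In both cases $\rho_J\asymp h^\beta$.

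*Parts (a).* Compute the Kaplan-Meier estimator $\hat G$ of the censoring law from $n_1=\lfloor n/2\rfloor$ observations, ignoring covariates. Put $\Gamma=\max(1-\hat G,1/L)$. Apply Statistic I to the other observations, with the weights of Lemma 4(i) for $J=0$. Conditionally on $\Gamma$, the interval is honest on all of $\mathcal P$.

Under (2), the inequality of Bitouzé et al. [4] states that

$$P\Big\{\sqrt{n_1}\,\sup_tP(T>t)\,|\hat G(t)-G(t)|>u\Big\}\le2.5\,e^{-2u^2+K_0u},\qquad u>0,$$

for an absolute constant $K_0$. Thus $\mathbb E\sup_{t<1}|\Gamma(t)-\bar G(t)|\lesssim n^{-1/2}\le\rho_0$. The expected length on $\mathcal P_{\rm ind}$ is therefore $O(\|m-\xi\|+\rho_0+\omega)$. Choose $h$ as in part (b) with $J=0$.

*Theorem 1(c).* For $\nu\ge1$, Statistic III and Lemma 4(i) with $J=0$ give expected length

$$O(\|m-\xi\|+\rho_0+e^{-c\nu}+\omega). \tag{9}$$

Put $\kappa_0=\kappa-\nu\le\log n$ and $r_0=\lfloor c_1\kappa_0\rfloor$, with $c_1\in(0,1)$ small.

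Suppose first that $r_0\le\nu$. Then $\kappa\lesssim1+\nu$. We use (9) if $\nu\ge1$, and $[0,1]$ otherwise.

Suppose next that $r_0>\nu$. Then $M\ge n/\log n$ and $\kappa\asymp\kappa_0\asymp r_0$. Use Statistic III and Lemma 4(ii) with $r=r_0$. We have

$$\log A\le Kc_1\kappa_0\log\big(e+\nu^{-1}\log n\big)=Kc_1\log n,$$

where $K$ does not depend on $c_1$. For $c_1$ small, $A\le\sqrt n\le M$. Then $\rho\lesssim n^{-1/9}\le e^{-\kappa_0/9}$ and $b=e^{-r_0/L}$, which proves the bound.

*Theorem 2(c), $d\le4\beta$.* Apply (9) with
$$h\asymp\max\{n^{-2/(4\beta+d)},(Kn^{-1}\log n)^{1/d}\},$$
taking $K$ so large that $e^{-c\nu}\le1/n$.

*Theorem 2(c), $d>4\beta$.* Run the construction on the first $n'=\lfloor n/\log^2n\rfloor$ observations. Take $M\asymp ne^{\sqrt{\log n}}$ cells, nested in coarse cubes of side $H$ with $H^d\asymp n^{-1}\log^3n$. Use Lemma 4(ii), with $n'$ in place of $n$ and $r=\lfloor c_1\sqrt{\log n}\rfloor$. Then $A\le n^{Kc_1}$. Since $\beta/d<1/4$, a small $c_1$ gives $A\le M$ and $\rho\lesssim n^{-\beta/d-c}$.

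To reduce the bias of Statistic III, give each block its own batch of $\lceil L\log n\rceil$ further observations. Take them from those of the last $n-n'$ observations that lie in the same coarse cube. With $\tilde\Lambda$ the Nelson-Aalen estimator of the batch, add to the statistic the term

$$\tilde\Lambda(m_j)-\tilde\Lambda(m_j\wedge Y^*).$$

If the supply of observations runs out, report $[0,1]$. This has probability $O(1/n)$. Indeed, by Chernoff's bound, outside an event of that probability every coarse cube contains $O(\log n)$ of the first $n'$ observations and at least $c\log^3n$ of the others. As in Lemma 2, we may therefore analyze an unlimited supply, for which the modified statistics are independent.

The added term vanishes unless $Y^*<m_j$, an event of probability at most $e^{-r/L}$. On that event, given the block, it has bounded second moment. Its conditional mean is
$$\Lambda_j(m_j)-\Lambda_j(Y^*)+O(H^\beta+1/n),$$
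by the proof of Lemma 3(iii) and by (5) applied to both partitions. Thus the conclusions of Lemma 3(iii) hold for the modified statistic with $b=H^\beta e^{-r/L}+1/n$. Both $b$ and $\omega=M^{-\beta/d}$ are $O(n^{-\beta/d}e^{-c\sqrt{\log n}})$, and Lemma 2 gives the bound.

*Theorem 3.* None of these constructions uses $\Delta$. For the last assertion, intersect the intervals of parts (a) and (c), each built with $\eta/2$ in place of $\eta$. ∎

### 5.2. Lower bounds

Take $m\equiv1/2$ and $X\sim\mu$. Let $F_0$ be the exponential law of rate $\lambda_0=-2\log(1-p)$, whose $p$-quantile is $1/2$.

In the finite case put $\varphi\equiv1$ and $\varepsilon_0=1$. In the continuous case put $\varepsilon_0=h^\beta$ and

$$\varphi(x)=\min\{1,\ 20d\,h^{-1}\operatorname{dist}(x,\partial B_j)\},\qquad x\in B_j.$$

In either case, $\varphi=1$ on at least nine tenths of each cell.

Call a family $P_{\theta,a}$ of laws of $(Y,\delta)$, indexed by $|\theta|\le1$ and $|a|\le c$, *admissible* if:

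- each member is generated by an independent lifetime and censoring time satisfying A1;
- $P_{\theta,a}$ is affine in $\theta$;
- the lifetime distribution functions satisfy $F_{\theta,0}=F_0$ and $|F_{\theta,a}-F_{\theta,a'}|\lesssim|a-a'|$ on $[0,1]$.

Let $\varepsilon\le c\varepsilon_0$, and let $\Pi$ be a prior on $[-1,1]\times\{-1,0,1\}$. Draw $(\theta_j,\zeta_j)$ independently from $\Pi$, and use the conditional law $P_{\theta_j,\,\zeta_j\varepsilon\varphi(x)}$ at $x\in B_j$.

In the continuous case the resulting laws satisfy A3. To see this, note that $|F(t|x)-F(t|x')|$ is $O(\varepsilon|\varphi(x)-\varphi(x')|)$ within a cell, and $O(\varepsilon\varphi(x)+\varepsilon\varphi(x'))$ across cells. Both bounds are $O(\varepsilon\min\{1,|x-x'|/h\})$, which is at most $L|x-x'|^\beta$ for $c$ small.

**Lemma 5.** *Let $\Pi_0$ and $\Pi_1$ generate laws in $\mathcal Q$. Suppose that:*

- *under $\Pi_0$, $\xi\equiv1/2$;*
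- *under $\Pi_1$, $|\xi(x)-1/2|\ge\varepsilon'$ with probability at least $1/2$, for each $x$ with $\varphi(x)=1$;*
- *the two mixture laws of the sample are within $1/10$ in total variation.*

*Then $\mathcal L(\mathcal Q,0)\ge0.15\,\varepsilon'$.*

**Proof.** Under the second mixture, an honest $I_n(X_{n+1})$ contains a point at distance at least $\varepsilon'$ from $1/2$ with probability at least $0.45-\eta\ge0.35$. Under the first mixture, this event has probability at least $0.25$, and the interval contains $1/2$ with probability at least $0.9$. Its length is then at least $\varepsilon'$ with probability at least $0.15$. ∎

The next two lemmas construct segments of laws along which the quantile crosses $1/2$ repeatedly.

**Lemma 6.** *Fix $J\ge0$ and put $\theta_i=i/(2J+2)$ for $0\le i\le J$. There is an admissible family, with censoring in $\{t_1,\dots,t_J,1\}$, such that*

$$|F_{\theta,a}(1/2)-p|\asymp|a|\prod_{i=0}^J|\theta-\theta_i|. \tag{10}$$

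*Its density with respect to $P_{0,0}$ is $1+\theta g_a$, where $|g_a|\le1/2$ and the first two derivatives of $g_a$ in $a$ are uniformly bounded. If $J=0$, then $g_a=ag$ for a bounded function $g$.*

**Proof.** Put $u_i=i/(20J+20)$. Since $\theta_0=0$, the polynomial

$$\prod_{i=0}^J(z+u_i)+a\prod_{i=0}^J(1-\theta_iz)$$

is monic of degree $J+1$. Its roots at $a=0$ are real and simple. For small $a$, it therefore has real roots $-u_i(a)$ that depend smoothly on $a$, with $u_i(0)=u_i$ and $|u_i(a)|\le1/10$. Substituting $z=1/\theta$ gives the identity

$$\prod_{i=0}^J(1+\theta u_i(a))=\prod_{i=0}^J(1+\theta u_i)+a\prod_{i=0}^J(\theta-\theta_i). \tag{11}$$

Put $t_0=0$ and $t_{J+1}=1/2$. On $[t_i,t_{i+1})$, let $U_a(t)$ run linearly from $u_i$ to $u_i(a)$. On $[1/2,1)$, let $U_a=u_J(a)$. Define

$$P_{\theta,a}(Y>t)=2^{-\#\{1\le i\le J:\ t_i\le t\}}\,e^{-\lambda_0t}\,(1+\theta U_a(t)),\qquad t<1,$$

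and place the remaining mass at 1. Declare the absolutely continuous part to be deaths and the atoms to be censorings.

The density with respect to $P_{0,0}$ is $1+\theta g_a$. Here $g_a$ equals $U_a-U_a'/\lambda_0$ for deaths, $2u_{i-1}(a)-u_i$ at $t_i$, and $u_J(a)$ at 1. The stated properties of $g_a$ follow for small $a$.

The lifetime hazard is $\lambda_0-\theta U_a'/(1+\theta U_a)$. It is smooth in $a$ and equals $\lambda_0$ at $a=0$, so the family is admissible. Integrating the hazard gives

$$\bar F_{\theta,a}(1/2)=(1-p)\prod_{i=0}^J\frac{1+\theta u_i(a)}{1+\theta u_i}.$$

Together with (11), this proves (10). ∎

**Lemma 7.** *For each $k\ge1$, there is an admissible family, with constants independent of $k$, such that*

$$F_{i/k,\,a}(1/2)=p\quad(0\le i\le k),\qquad|F_{\theta_*,a}(1/2)-p|\ge|a|e^{-Kk},$$

*where $\theta_*=2^{-k}/k$.*

**Proof.** We use a classical device of rational interpolation, based on Legendre polynomials. Put $\theta_i=i/k$ and

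$$Q(t)=\prod_{i=0}^k(1+\theta_it/4),\qquad \ell(t)=\frac1{(k+1)!}\frac{d^{k+1}}{dt^{k+1}}\big[t(\tfrac12-t)\big]^{k+1},\qquad\sigma=4^{-k-1}Q\ell .$$

Cauchy's estimate on discs of radius 1 gives $|\ell|\le3^{k+1}$ on $[0,1]$. Hence $|\sigma|\le1$ there.

On $[0,1)$, take the lifetime and censoring hazards to be, respectively,

$$\lambda_0+\frac{a\sigma(t)}{1+\theta t/4}\qquad\text{and}\qquad1-\frac{\theta/4+a\sigma(t)}{1+\theta t/4},$$

and censor all survivors at 1. Both hazards are positive for $|a|\le\min(1,\lambda_0)/4$. For $t<1$ we obtain

$$P_{\theta,a}(Y>t)=e^{-(\lambda_0+1)t}(1+\theta t/4),$$

and the subdensity of deaths is $e^{-(\lambda_0+1)t}\{\lambda_0(1+\theta t/4)+a\sigma(t)\}$. Both are affine in $\theta$, and the other conditions of admissibility follow from $|\sigma|\le1$.

For $\theta\ne0$, the function $Q(t)/(1+\theta t/4)$ is the sum of a polynomial of degree at most $k$ and of

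$$\frac{\theta^{-k-1}\prod_{i=0}^k(\theta-\theta_i)}{1+\theta t/4}.$$

Integrating by parts $k+1$ times against $\ell$ on $[0,1/2]$ removes the polynomial and gives

$$\Lambda_{\theta,a}(1/2)-\frac{\lambda_0}2=\frac a{16^{k+1}}\prod_{i=0}^k(\theta-\theta_i)\int_0^{1/2}\frac{[t(\frac12-t)]^{k+1}}{(1+\theta t/4)^{k+2}}\,dt .$$

By continuity this holds also at $\theta=0$. The right side vanishes at each $\theta_i$. The integral is at least $e^{-Kk}$, and

$$\prod_{i=0}^k|\theta_*-\theta_i|\ge4^{-k}k!/k^{k+1}\ge e^{-Kk}.\qquad∎$$

**Proof of the lower bounds in Theorems 1 and 2.** The quantity $\mathcal L(\mathcal Q,\Delta)$ is nondecreasing in both arguments. Below, $N_j$ is the number of all $n$ covariates in $B_j$. Given the covariates, the cells are independent under each mixture.

*Step 1: the term $\rho_0$.* Use Lemma 6 with $J=0$ and $\theta=1$. Under $\Pi_0$ let $\zeta=0$. Under $\Pi_1$ let $\zeta$ be a uniform sign.

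Given the covariates, the chi-square divergence in cell $j$ satisfies

$$1+\chi_j^2=\tfrac12\prod_{X_i\in B_j}(1+y_i)+\tfrac12\prod_{X_i\in B_j}(1-y_i),\qquad y_i=\varepsilon^2\varphi(X_i)^2\int g^2\,dP_{0,0}.$$

This equals 1 when $N_j\le1$, and it is at most $\cosh(KN_j\varepsilon^2)$ otherwise. The Kullback-Leibler divergence of the two mixtures is therefore at most

$$\sum_j\mathbb E\log(1+\chi_j^2)\lesssim\varepsilon^4\sum_j\mathbb E[N_j(N_j-1)]\le\varepsilon^4n^2/M.$$

Pinsker's inequality, (4), (10) and Lemma 5 give

$$\mathcal L(\mathcal P_0,0)\gtrsim\min(\varepsilon_0,\rho_0). \tag{12}$$

*Step 2: the term $\Delta$.* Keep the prior $\Pi_1$ of Step 1, with $\varepsilon=c\min(\varepsilon_0,\Delta,\nu^{-1/2})$. Every resulting law has $\|\xi-m\|\le\Delta$.

Reversing one sign changes the law of the sample by $O(\nu\varepsilon^2)$ in Kullback-Leibler divergence, hence by at most $1/10$ in total variation. Average over the signs and over $X_{n+1}$. An honest interval then contains the quantiles corresponding to both signs of the cell of $X_{n+1}$ with probability at least $1-2\eta-1/10\ge0.7$. These quantiles differ by at least $c\varepsilon$ when $\varphi(X_{n+1})=1$. Thus

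$$\mathcal L(\mathcal P_0,\Delta)\gtrsim\min(\varepsilon_0,\Delta,\nu^{-1/2}). \tag{13}$$

*Step 3: the term $\rho_J$.* By (12), we may assume $\nu<1$. Use Lemma 6, and let $\pi_0$ be uniform on $\theta_0,\dots,\theta_J$.

Let $l_{i,\pm}$ be the Lagrange basis for the $2J+2$ nodes $\theta_i\pm\gamma$. As $\gamma\to0$, we have $l_{i,\pm}(\theta_i)\to1/2$, and $l_{i,\pm}(\theta_{i'})=O(\gamma)$ for $i'\ne i$. Fix $\gamma<1/(4J+4)$ so small that all the numbers $\int l_{i,\pm}\,d\pi_0$ are positive. They define a probability measure $\pi_1$ on the nodes, with the same moments as $\pi_0$ up to order $2J+1$.

Let $\mathsf R$ be the law of a uniform sign and $\mathsf D$ the unit mass at 0. Put

$$\Pi_0=\tfrac12\,\pi_0\otimes\mathsf R+\tfrac12\,\pi_1\otimes\mathsf D,\qquad\Pi_1=\tfrac12\,\pi_1\otimes\mathsf R+\tfrac12\,\pi_0\otimes\mathsf D .$$

By (4) and (10), the first two hypotheses of Lemma 5 hold with $\varepsilon'\asymp\varepsilon$. Moreover,

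$$\Pi_1-\Pi_0=\tfrac12(\pi_1-\pi_0)\otimes(\mathsf R-\mathsf D).$$

The likelihood of cell $j$ relative to $P_{0,0}$ is

$$\prod_{X_i\in B_j}\big\{1+\theta g_{\zeta\varepsilon\varphi(X_i)}(Y_i,\delta_i)\big\}\ \ge\ 2^{-N_j}.$$

It is a polynomial in $\theta$ of degree at most $N_j$. Its integral against $\Pi_1-\Pi_0$ therefore vanishes if $N_j\le2J+1$. Integration against $\mathsf R-\mathsf D$ is a second difference in $\zeta$, so the integral is always $O(\varepsilon^2N_j^2(3/2)^{N_j})$. Consequently,

$$\chi_j^2\lesssim\varepsilon^4\,5^{N_j}\,\mathbb I\{N_j\ge2J+2\}.$$

Since $P(N_j=i)\le\nu^i/i!$, the total Kullback-Leibler divergence is $O(M\nu^{2J+2}\varepsilon^4)=O(\varepsilon^4/\rho_J^4)$. Lemma 5 gives

$$\mathcal L(\mathcal P_J,0)\gtrsim\min(\varepsilon_0,\rho_J). \tag{14}$$

*Step 4: continuous time.* Use Lemma 7 with $\zeta=1$ and $\varepsilon=c\varepsilon_0$. Let $l_0,\dots,l_k$ be the values at $\theta_*$ of the Lagrange basis for the nodes $i/k$. Then

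$$\sum_il_i=1,\qquad l_0>0,\qquad|l_i|\le2^{-k}\binom ki\quad(i\ge1).$$

Hence $u=\sum_il_i^-\le1$. Let $\pi_0$ put mass $l_i^+/(1+u)$ at $i/k$. Let $\pi_1$ put mass $l_i^-/(1+u)$ at $i/k$ and mass $1/(1+u)\ge1/2$ at $\theta_*$. By Lagrange interpolation, these probability measures have the same moments up to order $k$.

Take them as the priors of $\theta$. Since the family is affine in $\theta$, the two mixtures coincide, given the covariates, whenever all $N_j\le k$. Their total variation distance is thus at most

$$\binom n{k+1}M^{-k}\le n(e\nu/k)^k.$$

By (4) and Lemmas 5 and 7,

$$\mathcal L(\mathcal P,0)\gtrsim\varepsilon_0e^{-Kk}\qquad\text{whenever }n(e\nu/k)^k\le1/10. \tag{15}$$

*Step 5: conclusion for Theorem 1.* Here $\varepsilon_0=1$, and (12)–(14) prove (a) and (b).

For (c), put $y=\nu^{-1}\log n$ and $k=\lceil K_1(1+\kappa)\rceil$. For $K_1$ large,

$$\frac k\nu\ge K_1\Big(1+\frac y{\log(e+y)}\Big)\ge e\sqrt{e+y}.$$

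It follows that $k\log\{k/(e\nu)\}\ge(K_1/2)\log n$. So (15) applies and gives $\mathcal L(\mathcal P,0)\gtrsim e^{-K\kappa}$. Together with (12) and (13), this proves (c).

*Step 6: conclusion for Theorem 2.* The side $h$ may be chosen separately in each bound.

For $\Delta>0$, take $h\asymp\Delta^{1/\beta}$ in (13). Then $\nu\Delta^2\asymp n\Delta^{2+d/\beta}\le1$, and we obtain the term $\Delta$.

Take $h\asymp n^{-\min(s_0,s_J)/\beta}$ in (14), so that $\rho_J\asymp h^\beta$. This proves (b). The case $J=0$ proves (a), and also (c) for $d\le4\beta$.

For $d>4\beta$, take $k=\lceil\sqrt{\log n}\rceil$ and the smallest $M=h^{-d}$, with $1/h$ an integer, such that $M\ge en(10n)^{1/k}$. Then (15) applies, and

$$\mathcal L(\mathcal P,0)\gtrsim M^{-\beta/d}e^{-Kk}\gtrsim n^{-\beta/d}e^{-K\sqrt{\log n}}.\qquad∎$$
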